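# False and logarithmic convergence of a globalized semi-smooth Newton method for DAE optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Gerdts and Kunkel globalize a semi-smooth Newton method for index-2 DAE optimal control problems by an Armijo search on the squared $L^2$-residual. They show that, if the inverse Newton operators are uniformly bounded, every accumulation point in the $L^\infty$-topology solves the optimality system. We show that uniformly bounded inverses alone do not give convergence to a solution, and that $L^\infty$ cannot be replaced by any $L^r$ with $r<\infty$. For an explicit real-analytic problem with a unique solution, the method without smoothing steps converges in every such $L^r$ to a non-solution from certain large Hölder continuous initial guesses. From certain large affine initial guesses the residual decays only like a power of $1/\log k$. For a class of strongly convex problems with $1\le f_0''(u)\le\kappa(|u|)$ and non-decreasing $\kappa$, the residual tends to zero for all problems and initial guesses if and only if $\int^\infty ds/(s\kappa(s))=\infty$. One additional test in the line search restores convergence of the residual if the inverses are uniformly bounded and the inequality constraints are globally Lipschitz.

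**Keywords** Optimal control · Semi-smooth Newton method · Differential-algebraic equations · Line search · Lower bounds

**Mathematics Subject Classification** 49M15 · 49J15 · 65J15

## 1 Introduction

Constrained mechanical systems and discretized incompressible flows lead to differential-algebraic equations (DAEs) of the form

$$x'(t)=f(x(t),y(t),u(t)),\qquad 0=g(x(t)). \tag{1}$$

The index is two if $g'_xf'_y$ is non-singular. We consider the associated optimal control problem (OCP):

$$\begin{array}{ll}\text{Minimize}&\displaystyle\int_0^1 f_0(x(t),y(t),u(t))\,dt\\ \text{w.r.t.}& x\in W^{1,\infty},\quad y,u\in L^\infty,\\ \text{s.t.}&\text{DAE (1)},\quad \psi(x(0),x(1))=0,\quad c(x(t),y(t),u(t))\le0\ \text{ a.e.}\end{array}$$

All function spaces are taken over $[0,1]$, and $\|\cdot\|_r$, $\|\cdot\|_{1,r}$ are the norms of $L^r$ and $W^{1,r}$. We assume $f_0,f,\psi,c\in C^2$ and $g\in C^3$.

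Gerdts and Kunkel [4], following Gerdts [3] for ODEs, write the local minimum principle as a semi-smooth equation $F(z)=0$. They apply Newton's method and choose the step sizes by Armijo's rule for the squared $L^2$-residual $\Theta$. This globalization is still recommended, see Jones et al. [6]. Its convergence theorem has two hypotheses: the inverse Newton operators are uniformly bounded, and the iterates have an accumulation point in a norm of $L^\infty$-type. The line search, however, controls only an $L^2$-norm.

We ask how much of the theorem survives without the second hypothesis. The inverses are uniformly bounded in all of the following results.

- For one real-analytic problem with a bounded feasible set, and for large initial guesses with a Hölder cusp of exponent $a\in(2/3,1)$, the iterates converge in every $L^r$, $r<\infty$, to a point that is not a solution (Theorem 3).
- For the same problem, a large affine initial guess and the line search parameters used in [4], we have $C_1(\log k)^{-1/4}\le\Theta(z^k)\le C_2(\log k)^{-1/9}$ for $k\ge2$ (Theorem 3). If this guess is sampled on $N$ cells, reaching $\Theta\le1/N$ takes at least $N^{1-o(1)}$ iterations (Corollary 2).
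- The residual tends to zero if $F$ satisfies a growth condition of Osgood type (Theorem 2). This condition is sharp, even for strongly convex problems with linear dynamics and even if an $L^q$-residual with $2\le q<\infty$ is used as merit function (Theorem 4).

Line search Newton methods are known to converge to non-solutions in finite dimensions, see Powell [9] and Byrd et al. [2]. In those examples the Jacobian becomes singular at the limit. For globalization in function spaces we refer to Ulbrich [10] and Potschka [8]. Wachsmuth [11] points out that assuming strong accumulation points is a major drawback of several such analyses. He avoids the assumption, as do Alphonse et al. [1], for other algorithms applied to Hilbert space problems with globally Lipschitz gradients. We know of no earlier example of false convergence of the present method under uniform non-singularity.

Two of our ingredients have classical sources. The integral condition is the criterion of Osgood [7] and Wintner [12] for global solvability of ODEs. A damped Newton step is an explicit Euler step for the Newton flow, and the instability of Euler's method on sets of small measure under superlinear growth is known from stochastic differential equations, see Hutzenthaler et al. [5]. There the step sizes are prescribed. Here we have to show that the line search itself sustains the instability.

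Section 2 recalls the method and proves the positive result. Section 3 introduces two model problems, which are analyzed in Sections 4 and 5. Section 6 treats initial guesses on a grid.

## 2 Global Convergence under a Growth Condition

Let $H:=f_0+\lambda_f^\top f+\lambda_g^\top g'_xf+\eta^\top c$ and $z=(x,y,u,\lambda_f,\lambda_g,\eta,\zeta,\nu)$. With the Fischer–Burmeister function $\varphi(a,b)=\sqrt{a^2+b^2}-a-b$, the optimality system of [4] is $F=(F_1,F_2)=0$, where

$$F_1(z)=\begin{pmatrix}x'-f\\ g(x)\\ \lambda_f'+H_x'^\top\\ H_y'^\top\\ \psi(x(0),x(1))\\ \lambda_f(0)+\psi_{x_0}'^\top\nu+g'_x(x(0))^\top\zeta\\ \lambda_f(1)-\psi_{x_1}'^\top\nu\\ H_u'^\top\end{pmatrix},\qquad F_2(z)=\big(\varphi(-c_i,\eta_i)\big)_{i}.$$

In the space $Z_r$, the components $x,\lambda_f$ belong to $W^{1,r}$ and $y,u,\lambda_g,\eta$ to $L^r$, while $\zeta,\nu$ are vectors. In the image space $Y_r=Y_{1,r}\times Y_{2,r}$, the component $g(x)$ is measured in $W^{1,r}$ and all other functions in $L^r$. The generalized Jacobian $\partial_*F(z)$ consists of the operators obtained by differentiating $F$ formally, with a measurable selection of Clarke's generalized gradient in place of $\varphi'$.

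The merit function $\Theta(z)$ is half the sum of the squared $L^2$-norms, respectively Euclidean norms, of the components of $F(z)$. Both $\Theta$ and $F_1:Z_\infty\to Y_{1,\infty}$ are continuously differentiable, because $\varphi^2\in C^1$ and $C^1$-functions generate $C^1$ superposition operators on $L^\infty$. If $V\in\partial_*F(z)$ and $Vd=-F(z)$, then

$$\Theta'(z)d=-2\Theta(z),\qquad F_1'(z)d=-F_1(z), \tag{2}$$

compare [4], Equation (39).

**Algorithm 1 (Semi-Smooth Newton Method with Line Search)**

(0) Fix $z^0\in Z_\infty$, $\beta\in(0,1)$, $\sigma\in(0,1/2)$ and $M\in(0,\infty]$ with $\|F_1(z^0)\|_{Y_{1,\infty}}\le M$. Put $k=0$.

(1) Stop if $F(z^k)=0$.

(2) Select $V_k\in\partial_*F(z^k)$ and solve $V_kd^k=-F(z^k)$.

(3) Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with

$$\Theta(z^k+\alpha d^k)\le(1-2\sigma\alpha)\Theta(z^k), \tag{3}$$

$$\|F_1(z^k+\alpha d^k)\|_{Y_{1,\infty}}\le M. \tag{4}$$

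(4) Put $z^{k+1}=z^k+\alpha_kd^k$, increase $k$ and return to step (1).

By (2), the line search terminates. For $M=\infty$ this is Algorithm 2 of [4] with the smoothing operator omitted, as proposed in Remark 3 there. The test (4) is our addition. We write $\Theta_k:=\Theta(z^k)$ and $T_k:=\sum_{j<k}\alpha_j$, so that (3) gives

$$\Theta_k\le e^{-2\sigma T_k}\Theta_0. \tag{5}$$

Uniform non-singularity means that all $V_k$ are invertible and

$$\sup_k\|V_k^{-1}\|_{\mathcal L(Y_\infty,Z_\infty)}\le C<\infty. \tag{U}$$

**Theorem 1 (Gerdts and Kunkel [4], Theorem 5)** *Let $M=\infty$ and let (U) hold. Then $F$ vanishes at every accumulation point of $\{z^k\}$ in $Z_\infty$.*

The accumulation point can be traded for a growth condition.

**Theorem 2** *Let (U) and one of the following assumptions hold.*

*(i) There is a non-decreasing $\omega:[0,\infty)\to(0,\infty)$ with $\int_0^\infty ds/\omega(s)=\infty$ and $\|F(z^k)\|_{Y_\infty}\le\omega(\|z^k\|_{Z_\infty})$ for all $k$.*

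*(ii) $M<\infty$ and $c$ is globally Lipschitz continuous.*

*Then Algorithm 1 stops at a zero of $F$, or $\Theta_k\to0$.*

*Proof* Under (ii), the test (4) and the Lipschitz continuity of $\varphi$ and $c$ give (i) with an affine $\omega$. So let (i) hold, and suppose that the sequence is infinite with $\inf_k\Theta_k>0$. Then $\sum\alpha_k<\infty$ by (5).

The numbers $n_k:=\max_{j\le k}\|z^j\|_{Z_\infty}$ satisfy $n_{k+1}-n_k\le C\alpha_k\omega(n_k)$. Hence

$$\int_{n_0}^{n_k}\frac{ds}{\omega(s)}\le\sum_{j<k}\frac{n_{j+1}-n_j}{\omega(n_j)}\le CT_k .$$

Therefore $\{z^k\}$ and $\{d^k\}$ are bounded, and $\{z^k\}$ converges in $Z_\infty$.

For large $k$ we have $\alpha_k<1$, so the step $\tau_k:=\alpha_k/\beta$ was rejected. Since $\tau_k\to0$, continuity of the derivatives at the limit and (2) yield

$$\Theta(z^k+\tau_kd^k)=(1-2\tau_k)\Theta_k+o(\tau_k),\qquad F_1(z^k+\tau_kd^k)=(1-\tau_k)F_1(z^k)+o(\tau_k).$$

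Thus $\tau_k$ satisfies (3) and (4) for large $k$, a contradiction. ∎

From now on $M=\infty$ unless stated otherwise.

## 3 Model Problems and Uniform Non-Singularity

Identify $\mathbb R^2$ with $\mathbb C$. For $y\in\mathbb C$ and $s=|y|^2$ define

$$P(y):=m(s)\,e^{i\vartheta(s)}\,y,\qquad m(s):=\sqrt{\frac{e^s-1}{s}},\qquad\vartheta(s):=\frac12\int_0^s m(\tau)\,d\tau .$$

The map $P$ is real-analytic, and $E:=|P(y)|^2=e^s-1$. In the orthonormal polar frames at $y\ne0$ and at $P(y)$,

$$P'(y)=\begin{pmatrix}e^s/m&0\\E&m\end{pmatrix},\qquad P'(y)^{-1}=\begin{pmatrix}me^{-s}&0\\-Ee^{-s}&1/m\end{pmatrix}. \tag{6}$$

Since $1\le m\le e^{s/2}$ and $P'(0)=I$, we have $\|P'(y)^{-1}\|\le2$ for all $y$. The first model problem has $x,y\in\mathbb R^2$ and a scalar control:

$$\text{Minimize}\quad\frac12\int_0^1u^2\,dt\quad\text{s.t.}\quad x'=P(y)-ue_1,\quad0=x,\quad-1\le u\le1. \tag{P1}$$

Here $e_1=(1,0)^\top$. The feasible set is bounded, since $|P(y)|\le1$ on it.

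In the second problem all variables are scalar:

$$\text{Minimize}\quad\int_0^1f_0(u)\,dt\quad\text{s.t.}\quad x'=y-u,\quad0=x. \tag{P2}$$

We assume that $h:=f_0'$ is of class $C^\infty$ with $h(0)=0$ and $h'\ge1$. Neither problem has boundary conditions.

For $w\in L^\infty$ let $z(w)$ be the point with $y=w$ in (P1), respectively $y=u=w$ in (P2), and with all other components zero. Let $G=P$ in (P1) and $G=h$ in (P2).

We also consider the *$L^q$-variant* of Algorithm 1 for $2\le q<\infty$. In it, $\Theta$ is $1/q$ times the sum of the $q$-th powers of the $L^q$-norms and Euclidean norms, and the factor in (3) is $1-q\sigma\alpha$. The case $q=2$ is the original method.

**Lemma 1** *The following statements hold for both problems.*

*(a) The only zero of $F$ is $z_*=0$, and it gives the global minimum.*

*(b) Every $V\in\partial_*F(z(w))$ satisfies $\|V^{-1}\|_{\mathcal L(Y_r,Z_r)}\le C$ for all $1\le r\le\infty$, with an absolute constant $C$. For (P2) this holds at every $z\in Z_\infty$.*

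*(c) If $z^0=z(w^0)$, then the $L^q$-variant produces $z^k=z(w^k)$ with*

$$w^{k+1}=w^k-\alpha_kG'(w^k)^{-1}G(w^k),\qquad\Theta_k=\tfrac1q\|G(w^k)\|_q^q .$$

*In particular, (U) holds. Moreover, $\{z^k\}$ converges in $Z_q$.*

*Proof* (a) The equation $F=0$ gives successively $x=0$, $\lambda_f=0$, $\zeta=0$ and $\lambda_g=0$. In (P1) it remains $u=\eta_1-\eta_2$, where $\eta_1,\eta_2$ belong to the lower and the upper bound. Complementarity forces $\eta=0$, so $u=0$ and $y=0$. In (P2) it remains $h(u)=0$ and $y=u$. Global optimality of this point is evident.

(b) In (P1), both constraints are inactive at $z(w)$ and $\varphi'(1,0)=(0,-1)$. With $\tilde\lambda:=\tilde\lambda_f+\tilde\lambda_g$ we obtain

$$V\tilde z=\big(\tilde x'-P'(w)\tilde y+\tilde ue_1,\ \tilde x,\ \tilde\lambda_f',\ P'(w)^\top\tilde\lambda,\ \tilde\lambda_f(0)+\tilde\zeta,\ \tilde\lambda_f(1),\ \tilde u-e_1^\top\tilde\lambda-\tilde\eta_1+\tilde\eta_2,\ -\tilde\eta\big).$$

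In (P2), at an arbitrary point $z$,

$$V\tilde z=\big(\tilde x'-\tilde y+\tilde u,\ \tilde x,\ \tilde\lambda_f',\ \tilde\lambda,\ \tilde\lambda_f(0)+\tilde\zeta,\ \tilde\lambda_f(1),\ h'(u)\tilde u-\tilde\lambda\big).$$

These systems are triangular in the order $\tilde x,\tilde\eta,\tilde\lambda_f,\tilde\zeta,\tilde\lambda_g,\tilde u,\tilde y$. The bound follows from $\|G'^{-1}\|\le2$.

(c) The only non-zero component of $F(z(w))$ is $\pm G(w)$, and the formulas in (b) give the recursion. Armijo's condition implies $\|G(w^{k+1})\|_q\le(1-\sigma\alpha_k)\|G(w^k)\|_q$. Hence

$$\|w^{k+1}-w^k\|_q\le2\alpha_k\|G(w^k)\|_q\le\frac2\sigma\big(\|G(w^k)\|_q-\|G(w^{k+1})\|_q\big),$$

and the right-hand side is summable. ∎

*Remark 1* Along these iterations $g(x^k)=0$, so it does not matter whether $\Theta$ measures $g(x)$ in $L^2$ or in $W^{1,2}$. Also, $F$ is smooth near every iterate and near $z_*$. The effects below are therefore caused by the globalization alone.

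## 4 Logarithmic Convergence and False Convergence

In this section $q=2$.

**Theorem 3** *Let $2/3<a\le1$, $A\ge1$ and $p>\frac1{\beta(1-\sigma)}-1$. There are constants $S_0,C_1>0$, depending only on $a,A,p,\beta,\sigma$, with the following property. Let $S\ge S_0$ and $B\ge1$, and let $y^0:[0,1]\to\mathbb R^2$ be measurable with*

$$Bt^a\le S-|y^0(t)|^2\le ABt^a\qquad\text{for all }t\in[0,1]. \tag{7}$$

*Apply Algorithm 1 with $M=\infty$ and $z^0=z(y^0)$ to (P1). Then (U) holds, $\|y^k\|_\infty\to\infty$, and $\{z^k\}$ converges in $Z_r$ for every $r<\infty$. Furthermore:*

*(a) If $a=1$, the limit is $z_*$, and there is a constant $C_2$, depending also on $S$, such that for all $k$*

$$C_1\big(\log(k+2)\big)^{-p}\le\frac{\Theta_k}{\Theta_0}\le C_2\big(\log(k+2)\big)^{-\sigma/(1-\sigma)} .$$

*(b) If $a<1$, then $\Theta_k\ge C_1\Theta_0$ for all $k$. The limit $\bar y$ of $\{y^k\}$ satisfies $|P(\bar y)|^2\ge C_1|P(y^0)|^2$ almost everywhere, so the limit of $\{z^k\}$ violates the DAE.*

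*Remark 2* Condition (7) holds for $y^0(t)=(L-t^a,0)^\top$, $L\ge1$, with $S=L^2$, $B=L$ and $A=2$. For $a=1$ and large $L$ it holds with $A=3$ and $S=|y^0(0)|^2$ on a $W^{1,\infty}$-neighborhood of this function. For the values $\beta=0.9$, $\sigma=0.1$ of [4] one may take $p=1/4$, and $\sigma/(1-\sigma)=1/9$.

We first compute the effect of one step at a single point. For $y\ne0$ let $d=-P'(y)^{-1}P(y)$ and $b:=1-e^{-s}=E/(1+E)$. By (6), $d$ has the radial component $-b/|y|$ and the angular component $b\sqrt E$. Hence

$$|y+\alpha d|^2=s+b\tau,\qquad\tau:=-2\alpha+\alpha^2b\Big(E+\frac1s\Big)=-2\alpha+\alpha^2\Big(E-b+\frac bs\Big).$$

The new squared residual is therefore a function of $E$ alone:

$$\Phi_\alpha(E):=|P(y+\alpha d)|^2=E\Big(1+\frac{e^{b\tau}-1}{b}\Big). \tag{8}$$

**Lemma 2** *(a) For all $\alpha\in(0,1]$ and $E>0$ we have $\Phi_\alpha(E)\ge E(1-2\alpha+\alpha^2E/2)$.*

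*(b) There is an $\varepsilon_0>0$ such that for $\alpha\le\varepsilon_0$ and $\alpha^2E\le1$, with absolute constants,*

$$\Phi_\alpha(E)=E\exp\big(-2\alpha+\alpha^2E+O(\alpha^2)\big), \tag{9}$$

$$\frac{d(1/\Phi_\alpha)}{d(1/E)}=\exp\big(2\alpha+O(\alpha^2+\alpha^4E^2)\big). \tag{10}$$

*Proof* (a) The bracket in (8) is at least $1+\tau$. Moreover $b(E+1/s)\ge E/2$, because $b\ge1/2$ for $E\ge1$, and $b/s\ge e^{-s}\ge1/2$ for $E\le1$.

(b) For $\alpha\le1/4$ and $\alpha^2E\le1$ we have $\tau\in[-1/2,2]$. The function

$$(b,\tau)\mapsto\log\big(1+(e^{b\tau}-1)/b\big)-\tau$$

is analytic near $[0,1]\times[-1/2,2]$. It vanishes for $b=1$, and it vanishes to second order at $\tau=0$. So it equals $(1-b)\tau^2W(b,\tau)$ with a smooth $W$, and

$$\rho:=\log\frac{\Phi_\alpha(E)}E+2\alpha-\alpha^2E=\alpha^2\Big(\frac bs-b\Big)+(1-b)\tau^2W(b,\tau).$$

Let $\mathcal D:=E\,d/dE=b\,d/ds$. Then $\mathcal Db=b(1-b)$, the functions $b/s$ and $\mathcal D(b/s)$ are bounded, and $\tau$ and $\mathcal D\tau$ are $O(\alpha+\alpha^2E)$. Since $(1-b)(\alpha+\alpha^2E)^2\le4\alpha^2$, both $\rho$ and $\mathcal D\rho$ are $O(\alpha^2)$. This proves (9).

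The derivative in (10) equals

$$\frac E{\Phi_\alpha}\,\mathcal D\log\Phi_\alpha=e^{2\alpha-\alpha^2E-\rho}\,(1+\alpha^2E+\mathcal D\rho),$$

which gives (10) if $\varepsilon_0$ is small. ∎

By (9), a step increases the residual roughly where $\alpha E>2$. The proof below shows that Armijo's rule keeps selecting such steps near $t=0$, so that a peak of growing height and shrinking width forms there.

*Proof of Theorem 3* The symbols $\lesssim$ and $\asymp$, and the $O$-terms, involve constants that depend only on $a,A,p,\beta,\sigma$. Put

$$\gamma:=\frac1a\in\Big[1,\frac32\Big),\qquad\theta:=\frac{3-2\gamma}2\in\Big(0,\frac12\Big],\qquad\mu:=\frac1{1+p}<\beta(1-\sigma).$$

Let $E_k(t):=|P(y^k(t))|^2$. Define the peak values by $\bar E_0:=e^S-1$ and $\bar E_{k+1}:=\Phi_{\alpha_k}(\bar E_k)$, and put

$$\xi_k:=\alpha_k^2\bar E_k,\qquad\delta_k:=e^{-2T_k}\frac{\bar E_0}{\bar E_k},\qquad D(t):=\frac{\bar E_0}{E_0(t)}-1 .$$

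Thus $\delta_0=1$. Where $y^0(t)=0$ we have $D(t)=\infty$ and $E_k(t)=0$ for all $k$.

*Step 1: the initial profile.* With $v=S-|y^0(t)|^2$ we have $D=(e^v-1)/(1-e^{v-S})$. For $S\ge2$, condition (7) gives

$$D(t)\ge e^{Bt^a}-1\quad\text{for all }t,\qquad D(t)\le3ABt^a\quad\text{if }ABt^a\le1 .$$

Let $\Gamma(\delta):=1+\log(1/\delta)$ if $a=1$, and $\Gamma(\delta):=1$ if $a<1$. Taking $Bt^a$ as the variable of integration, we obtain for $0<\delta\le1$

$$\int_0^1\frac{dt}{\delta+D}\asymp B^{-\gamma}\Gamma(\delta),\qquad\int_0^1\frac{dt}{(\delta+D)^2}\gtrsim B^{-\gamma}\delta^{\gamma-2}. \tag{11}$$

For the second estimate it suffices to integrate over the set where $ABt^a\le\delta$.

*Step 2: the induction.* We claim that, if $S_0$ is large, then for all $j$

$$\alpha_j\le\varepsilon_0,\qquad\xi_j\le1,\qquad\frac{\xi_j}2\le\log\frac{\delta_j}{\delta_{j+1}}\le2\xi_j, \tag{12}$$

$$\alpha_j^2+\xi_j^2\le\delta_j^\theta-\delta_{j+1}^\theta, \tag{13}$$

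$$\Theta_{j+1}\ge e^{-2(1-\mu)\alpha_j}\Theta_j . \tag{14}$$

Assume this for all $j<k$. Then $\delta_k\le1$, $\Theta_k>0$ and $\sum_{j<k}(\alpha_j^2+\xi_j^2)\le1$. Applying (10) and the mean value theorem at each step, we find $E_k\le\bar E_k$ and

$$\frac1{E_k(t)}-\frac1{\bar E_k}\asymp e^{2T_k}\Big(\frac1{E_0(t)}-\frac1{\bar E_0}\Big).$$

Consequently,

$$E_k(t)\asymp\frac{e^{-2T_k}\bar E_0}{\delta_k+D(t)}=\frac{\delta_k\bar E_k}{\delta_k+D(t)} . \tag{15}$$

Write $\Gamma_k:=\Gamma(\delta_k)$. By (11) and (15), $e^{2T_k}\Theta_k/\Theta_0\asymp\Gamma_k$. Together with (14) and (5) this gives

$$e^{2\mu T_k}\lesssim\Gamma_k\lesssim e^{2(1-\sigma)T_k}. \tag{16}$$

Let $Q_k:=\int E_k^2\,dt\big/\int E_k\,dt$. From (11) and (15) we get

$$\bar E_k\,\delta_k^{\gamma-1}/\Gamma_k\lesssim Q_k\le\bar E_k .$$

Since $\alpha_k$ satisfies (3), Lemma 2(a) implies $\alpha_kQ_k\le4$. Therefore $\alpha_k\lesssim\Gamma_k\delta_k^{1-\gamma}/\bar E_k$ and $\xi_k\lesssim\Gamma_k^2\delta_k^{2-2\gamma}/\bar E_k$. By (16), also $1/\bar E_k\lesssim\Gamma_k^{1/\mu}\delta_k/\bar E_0$. With $\varepsilon:=1/\bar E_0$ we arrive at

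$$\max\{\alpha_k,\ \xi_k,\ 1/\bar E_k\}\lesssim\varepsilon\,\Gamma_k^{2+1/\mu}\,\delta_k^{3-2\gamma}\lesssim\varepsilon\,\delta_k^\theta . \tag{17}$$

The constants do not depend on $k$, $S$ or $B$, and $\varepsilon$ is small if $S_0$ is large. This gives the first two inequalities in (12) for $j=k$. The remaining part of (12) follows from (9), because

$$\log(\delta_k/\delta_{k+1})=\xi_k+O(\alpha_k^2)=\xi_k\big(1+O(1/\bar E_k)\big).$$

It follows that $\delta_k^\theta-\delta_{k+1}^\theta\ge\theta\xi_k\delta_k^\theta/4$. On the other hand, $\alpha_k^2+\xi_k^2=\xi_k(1/\bar E_k+\xi_k)\lesssim\varepsilon\xi_k\delta_k^\theta$. This proves (13).

For $\alpha\in\{\alpha_k,\alpha_k/\beta\}$, (9) and (17) give

$$\frac{\Theta(z^k+\alpha d^k)}{\Theta_k}=1-2\alpha+\alpha^2Q_k\big(1+O(\varepsilon)\big)+O(\varepsilon\alpha). \tag{18}$$

Since $\alpha_k<1$, the step $\alpha_k/\beta$ violates (3). Hence

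$$\alpha_kQ_k\ge2\beta(1-\sigma)-O(\varepsilon)\ge2\mu . \tag{19}$$

Insert the first inequality of (19) into (18) with $\alpha=\alpha_k$. Since $\mu<\beta(1-\sigma)$, this proves (14) for small $\varepsilon$ and completes the induction.

*Step 3: the width of the peak.* By (19), $\alpha_k\bar E_k\ge2\mu$. Thus $\xi_k\ge4\mu^2/\bar E_k\ge4\mu^2\varepsilon\delta_k$, and (12) gives $1/\delta_{k+1}\ge1/\delta_k+2\mu^2\varepsilon$. In the other direction, (12) and (17) give

$$\delta_{k+1}^{-\theta}\le\delta_k^{-\theta}(1+2\xi_k)\le\delta_k^{-\theta}+1$$

for small $\varepsilon$. Hence

$$1+2\mu^2\varepsilon k\le1/\delta_k\le(1+k)^{1/\theta}. \tag{20}$$

In particular $\delta_k\to0$, and $\bar E_k\to\infty$ by (17). Since $D(t)\to0$ as $t\to0$, (15) shows that $\|y^k\|_\infty\to\infty$.

*Step 4: conclusion.* By Lemma 1, (U) holds and $\{y^k\}$ converges in $L^2$. The sequence is bounded in every $L^r$ with $r<\infty$, because $\int(e^{|y^k|^2}-1)\,dt\le2\Theta_0$. By interpolation it converges in every such $L^r$.

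From (14), (5) and (16) we obtain

$$\Gamma_k^{-p}\lesssim e^{-2(1-\mu)T_k}\le\frac{\Theta_k}{\Theta_0}\le e^{-2\sigma T_k}\lesssim\Gamma_k^{-\sigma/(1-\sigma)} . \tag{21}$$

For $a=1$, (20) and (21) give the bounds in (a). The limit is zero because $\|y^k\|_2^2\le2\Theta_k$.

For $a<1$ we have $\Gamma_k=1$, so $T_k\lesssim1$ by (16). Then (15) gives $E_k(t)\gtrsim\bar E_0/(1+D(t))=E_0(t)$ for all $k$. Integration, and passage to an almost everywhere convergent subsequence, prove (b). ∎

## 5 Sharpness of the Growth Condition

The map $P$ grows very fast. We now show that false convergence is possible as soon as the integral in Theorem 2 converges.

**Theorem 4** *Let $2\le q<\infty$, $\beta\in(0,1)$ and $\sigma\in(0,1/2)$. Let $\kappa:[0,\infty)\to[1,\infty)$ be non-decreasing with $\int_1^\infty ds/(s\kappa(s))<\infty$. Then there exist an even $f_0\in C^\infty(\mathbb R)$ with*

$$1\le f_0''(u)\le\kappa(|u|)\qquad\text{for all }u\in\mathbb R \tag{22}$$

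*and a $W^{1,\infty}$-neighborhood $\mathcal U$ of an affine function with the following property. For every $u^0\in\mathcal U$, the $L^q$-variant of Algorithm 1, applied to (P2) with $M=\infty$ and $z^0=z(u^0)$, satisfies $\Theta_k\ge\Theta_0/2$ for all $k$, and its iterates converge in $Z_q$ to a point different from $z_*$.*

*Proof* We prescribe summable step sizes $\alpha_k$ and construct an odd function $h=f_0'$ for which the line search selects exactly these steps.

*Step 1: parameters.* Choose $\Lambda\ge8$ with $\beta^{1-q}-\Lambda^{-q}>1$, and then $\gamma>0$ with

$$\gamma<q(1-\sigma)<\gamma(\beta^{1-q}-\Lambda^{-q}). \tag{23}$$

Let $\varepsilon>0$ be small. The constants in the $O$-terms depend only on $q,\beta,\sigma,\Lambda,\gamma$.

Put $R_k:=\Lambda^kR_0$. Let $\alpha_k$ be the smallest power of $\beta$ with $\alpha_k\ge4(\Lambda+1)/\kappa(R_k/4)$. For $k=0$ we require in addition that $\alpha_0\ge100/R_0$. The sequence $\{\alpha_k\}$ is non-increasing. Since

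$$\sum_{k\ge0}\frac1{\kappa(R_k/4)}\le\frac1{\log\Lambda}\int_{R_0/(4\Lambda)}^\infty\frac{ds}{s\kappa(s)},$$

we can fix $R_0$ so large that $\sum\alpha_k\le\varepsilon$. Then $R_0\ge100/\varepsilon$. Define

$$L_k:=\frac{\Lambda+1}{\alpha_k},\qquad\ell_k:=\frac{\alpha_kR_k}{100},\qquad I_k:=[R_k-\ell_k,R_k+\ell_k],$$

$$\mathcal E:=(L_0R_0)^q,\qquad m_k:=\frac{\gamma\alpha_k\mathcal E}{(L_{k+1}R_{k+1})^q}.$$

Then $4L_k\le\kappa(R_k/4)$ and $\ell_0\ge1$. The sequence $\{m_k\}$ is strictly decreasing, and $m_k\le\gamma\Lambda^{-q}\alpha_k\alpha_{k+1}/\alpha_0\le\alpha_{k+1}$.

*Step 2: the form of $h$.* Choose a smooth non-decreasing function $L$ on $[0,\infty)$ with $L=1$ on $[0,R_0/4]$, $L=L_k$ on $[R_k/2,R_{k+1}/4]$, and $L'\le6L_k/R_k$ on $[R_k/4,R_k/2]$. Then $h_0(u):=uL(u)$ satisfies $1\le L(u)\le h_0'(u)\le\kappa(u)$.

In Step 4 we shall select widths with $0<w_k\le m_k/2$ and $w_k<w_k'\le5w_k/4$. Any such widths satisfy

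$$3w_k\le\ell_k,\qquad3(\Lambda+2)w_k\le\ell_{k+1}. \tag{24}$$

We obtain $h$ by modifying $h_0$ smoothly on the intervals $|u-R_k|<3w_k$, as follows.

- On the *$k$-th core* $|u-R_k|\le w_k$, let $h(u)=L_kR_k+(u-R_k)$.
- On the *$k$-th margin* $w_k<|u-R_k|<w_k'$, let $h$ be real-analytic with $1\le h'\le L_k$.
- For $w_k'\le|u-R_k|\le3w_k$, let $L_k\le h'\le2L_k$.

For $h'$ on the margins one can use the usual smooth step built from $e^{-1/s}$. On either side of $R_k$, the integral of $L_k-h'$ over core and margin is less than $5L_kw_k/4$. It can thus be compensated on the adjacent interval, whose length is at least $7w_k/4$.

Extend $h$ as an odd function. Then (22) holds and $h=(1+O(\varepsilon))h_0$ on $[0,\infty)$.

*Step 3: pointwise dynamics.* For $u\ge0$ let $N_k(u):=|u-\alpha_kh(u)/h'(u)|$. For $s\in[R_0-1,R_0+1]$ let $U_0(s):=s$ and $U_{k+1}:=N_k\circ U_k$. The following facts hold for any admissible widths.

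(F1) If $u$ lies in no core or margin, then $N_k(u)\le u$, because $0\le h/h'\le2u$ there.

(F2) Let $u$ lie in the $j$-th core or margin, and let $k\ge j$. Then $h(u)\le L_j(R_j+3w_j)$, and (24) gives

$$N_k(u)\le\max\{u,\ \alpha_kh(u)-u\}\le\max\Big\{u,\ \frac{\alpha_k}{\alpha_j}R_{j+1}+\ell_{j+1}\Big\}.$$

Hence $N_k(u)\le R_{j+1}+\ell_{j+1}$. If $\alpha_k<\alpha_j$, then $\alpha_k/\alpha_j\le\beta$, and $N_k(u)<R_{j+1}-\ell_{j+1}$ for small $\varepsilon$.

(F3) On the $k$-th core, $N_k(R_k+v)=R_{k+1}-(1-\alpha_k)v\in I_{k+1}$.

(F4) Let $U_k\in I_k$ lie outside the core and margin. At this point $R_k/3\le h/h'\le2R_k$, so $U_{k+1}\in[(1-3\alpha_k)R_k,\,R_k-\ell_k)$. On $[R_k/2,R_k-\ell_k]$ we have $h(u)=L_ku$, so each later step multiplies the value by $1-\alpha_j$. Thus $U_j\in[(1-4\varepsilon)R_k,\,R_k-\ell_k)$ for all $j>k$.

By (F1), (F2) and induction, $U_k\le R_k+\ell_k$ for all $k$. Moreover,

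$$U_{k+1}\in I_{k+1}\quad\Longrightarrow\quad U_k\text{ lies in the }k\text{-th core or margin}. \tag{25}$$

Let $n_i$ be the least $n>i$ with $\alpha_n<\alpha_{n-1}$. We claim that

$$U_{i+1}\notin I_{i+1}\quad\Longrightarrow\quad U_k\le R_{n_i}\ \text{ for all }k . \tag{26}$$

Indeed, (25) gives $U_k<R_k-\ell_k$ for all $k>i$, and in particular for $k=n_i$. For $k\ge n_i$ we have $\alpha_k<\alpha_j$ whenever $j<n_i$. So (F1) and (F2) preserve the inequality $U_k<R_{n_i}-\ell_{n_i}$.

*Step 4: choice of the widths.* Put

$$\Delta(u,\alpha):=\big|h\big(u-\alpha h(u)/h'(u)\big)\big|^q-(1-\alpha)^q|h(u)|^q .$$

There is a constant $K_i\ge1$ with $|\Delta(u,\alpha)|\le K_i\alpha$ for $|u|\le R_{n_i}$ and $0\le\alpha\le1$. This uses only $h(0)=0$ and (22), so $K_i$ can be fixed before the widths are chosen.

Suppose that $w_j,w_j'$ have been chosen for $j<k$, with $w_j$ decreasing. Since $U_j\le R_j+\ell_j$, these widths determine $U_k$.

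Each map $N_j$, $j<k$, is countable-to-one on the $j$-th core and margin. On the core this follows from (F3). On each margin interval, $u-\alpha_jh/h'$ is analytic, and it is non-constant because its derivative tends to $1-\alpha_j$ at the boundary of the core. By (25), $U_k$ therefore takes each value in $I_k$ only on a countable set.

It follows that

$$w\mapsto\operatorname{meas}\{s:|U_k(s)-R_k|\le w\}$$

is continuous on $[0,\ell_k]$ and vanishes at $0$. Let $k\ge1$. By (F3), this function is at least $2w$ for $w\le w_{k-1}$, and it is at least $m_{k-1}>m_k$ at $w=w_{k-1}$. So there is a positive $w_k<w_{k-1}$ with $w_k\le m_k/2$ and

$$\operatorname{meas}\{s:U_k(s)\text{ lies in the }k\text{-th core}\}=m_k . \tag{27}$$

For $k=0$ take $w_0=m_0/2$. Next choose $w_k'$ so close to $w_k$ that

$$\operatorname{meas}\{s:U_k(s)\text{ lies in the }k\text{-th margin}\}\le\min\{m_k,\ \varepsilon2^{-k}/K_k\}. \tag{28}$$

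This completes the definition of $h$.

*Step 5: the line search.* Let $\mathcal U$ be the ball of radius $\varepsilon$ in $W^{1,\infty}$ around $t\mapsto R_0+t-\frac12$, and let $u^0\in\mathcal U$. The range of $u^0$ lies in $[R_0-1,R_0+1]$ and contains the $0$-th core and margin. Its derivative is $1+O(\varepsilon)$. Hence (27) and (28) carry over to the variable $t$, up to factors $1+O(\varepsilon)$.

Assume that the algorithm has selected $\alpha_0,\dots,\alpha_{k-1}$. Then $|u^k(t)|=U_k(u^0(t))$. Let $\mathcal E_k:=\|h(u^k)\|_q^q$. Monotonicity of the merit function gives $\mathcal E_k\le\mathcal E_0=(1+O(\varepsilon))\mathcal E$. By (F4) with index $0$, we have $|u^k|\ge(1-4\varepsilon)R_0$ on a fixed set of measure $1-O(\varepsilon)$. Thus

$$\mathcal E_k=(1+O(\varepsilon))\,\mathcal E . \tag{29}$$

A trial step $\alpha$ is accepted if and only if

$$X(\alpha):=\int_0^1\Delta(u^k(t),\alpha)\,dt\le\big(1-q\sigma\alpha-(1-\alpha)^q\big)\mathcal E_k . \tag{30}$$

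The factor of $\mathcal E_k$ is at most $q(1-\sigma)\alpha$. For $\alpha=\alpha_k$ it equals $(q(1-\sigma)+O(\varepsilon))\alpha_k$.

Let $\alpha_k\le\alpha\le1/8$. For each $t$, let $i\le k$ be the last index with $|u^i(t)|\in I_i$. We split $X(\alpha)$ according to the position of $|u^i(t)|$.

*Points of the $i$-th margin.* Here $|u^k(t)|\le R_{n_i}$. This is clear for $i=k$ and follows from (26) for $i<k$. By (28), these points contribute $O(\varepsilon)\alpha$ in total, which is $O(\varepsilon)\alpha\mathcal E$.

*Points outside the $i$-th core and margin.* If $i<k$, then (F4) shows that the current point and the trial point both lie where $h(u)=L_iu$. Hence $\Delta=0$. The same holds if $i=k$ and $\big||u^k(t)|-R_k\big|\ge3w_k$.

At the remaining points $|\Delta|=O(\alpha)(L_kR_k)^q$, because $|h/h'|\le2R_k$ there and $h'\le2L_k$ on $[R_k/2,2R_k]$. These points have measure $O(w_0)=O(\varepsilon)$ if $k=0$. If $k\ge1$, they have measure $O(m_{k-1})$ by (25), (27) and (28), and $m_{k-1}(L_kR_k)^q=\gamma\alpha_{k-1}\mathcal E$. In both cases the contribution is $O(\varepsilon)\alpha\mathcal E$.

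*Points of the $i$-th core.* Here $i=k$ by (F3), and the set has measure $(1+O(\varepsilon))m_k$. With $\varrho:=\alpha/\alpha_k\ge1$ and $|u^k(t)|=R_k+v$, the trial point has modulus

$$(\varrho(\Lambda+1)-1)R_k-(1-\alpha)v\ \ge\ \varrho R_{k+1}-w_k .$$

So $|h|\ge(1-O(\varepsilon))\varrho L_{k+1}R_{k+1}$ at the trial point. For $\varrho=1$ this value is $(1+O(\varepsilon))L_{k+1}R_{k+1}$. At the current point, $|h|\le(1+O(\varepsilon))L_{k+1}R_{k+1}/\Lambda$.

We add the three contributions and use $m_k(L_{k+1}R_{k+1})^q=\gamma\alpha_k\mathcal E$. This gives

$$X(\alpha_k)\le(\gamma+O(\varepsilon))\,\alpha_k\mathcal E,$$

$$X(\alpha)\ge\big(\gamma(\beta^{1-q}-\Lambda^{-q})-O(\varepsilon)\big)\,\alpha\mathcal E\qquad\text{for }\alpha_k/\beta\le\alpha\le1/8 .$$

By (23), (29) and (30), the step $\alpha_k$ is accepted and these larger steps are rejected, provided $\varepsilon$ is small.

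For $1/8<\alpha\le1$ the lower bound on the core remains valid. The core alone then contributes at least $\frac\gamma2\,8^{-q}\varepsilon^{1-q}\mathcal E>\mathcal E_k$ to the $q$-th power of the trial residual. So these steps are rejected too.

By induction, the algorithm selects $\alpha_k$ for every $k$, and (29) gives $\Theta_k\ge\Theta_0/2$. By Lemma 1 the iterates converge in $Z_q$. The limit control has modulus at least $(1-4\varepsilon)R_0$ on a set of positive measure. ∎

**Corollary 1** *Let $\kappa:[0,\infty)\to[1,\infty)$ be non-decreasing, and fix $\beta$, $\sigma$ and $M=\infty$. Algorithm 1 drives $\Theta$ to zero for every problem (P2) satisfying (22) and every $z^0\in Z_\infty$ if and only if*

$$\int_1^\infty\frac{ds}{s\,\kappa(s)}=\infty .$$

*Proof* Necessity is Theorem 4 with $q=2$. For sufficiency, (U) holds by Lemma 1(b), and Theorem 2(i) applies with $\omega(s)=C(1+s)\kappa(s)$. ∎

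Thus the bound $f_0''(u)\le\log(e+|u|)$ guarantees convergence of the residual. The bound $f_0''(u)\le\log^{1+\epsilon}(e+|u|)$ does not, for any $\epsilon>0$.

## 6 Computational Consequences

If the initial guess for (P1) is constant on $N$ equal cells, then so are all iterates, and Algorithm 1 becomes a finite-dimensional method. False convergence is then impossible. The logarithmic rate persists, however, for almost $N$ iterations.

**Corollary 2** *Let $y^0$ and $p$ be as in Theorem 3, with $a=1$ and $S$ sufficiently large. Apply Algorithm 1 with $M=\infty$ to (P1), starting from $z(y^0_N)$, where $y^0_N(t):=y^0(\lfloor Nt\rfloor/N)$. For each $N$ the algorithm drives $\Theta$ to zero. But there is a constant $C_3>0$ such that, for every $\varrho<1$ and all sufficiently large $N$,*

$$\Theta_k\ge C_3(\log N)^{-p}\,\Theta_0\qquad\text{for all }k\le N^\varrho .$$

*Proof* We have $\|P(y^k)\|_\infty^2\le2N\Theta_0$, so Theorem 2(i) applies with a constant $\omega$.

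The induction in the proof of Theorem 3 uses the initial guess only through $E_0\le\bar E_0$ and (11). Sampling at the left endpoints preserves $E_0\le\bar E_0$ and the upper bound for $D$, hence also the lower bounds in (11). In the first integral of (11), the first cell contributes $1/(N\delta)$. The other cells contribute at most $\int_0^\infty(\delta+e^{Bt}-1)^{-1}dt$. Therefore (11) holds for $\delta\ge B/N$, and (12)–(19) and (21) remain valid as long as $\delta_k\ge B/N$.

Fix $\varrho'\in(0,1)$ with $\varrho'>\varrho$. The first estimate in (17), with $\gamma=1$, gives $\xi_k\le C'\delta_k^{\varrho'}$. By (12), it follows that $\delta_{k+1}^{-\varrho'}\le\delta_k^{-\varrho'}+C''$, where $C'$ and $C''$ do not depend on $N$ or $k$. Inductively,

$$\delta_k\ge(1+C''k)^{-1/\varrho'}\ge B/N\qquad\text{for }k\le N^\varrho,$$

if $N$ is large. For these $k$ we have $\Gamma_k\le1+\log N$, and (21) gives the claim. ∎

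Since $\Theta_0$ is bounded away from zero uniformly in $N$, the tolerance $\Theta\le1/N$ requires at least $N^{1-o(1)}$ Newton steps.

*Remark 3* With any finite $M$, Theorem 2(ii) and Lemma 1 show that $\Theta$ is driven to zero for both model problems, from all initial guesses of Theorems 3 and 4. The test (4) requires no additional boundary value problem, since $F_1$ is evaluated at each trial point anyway.
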